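# Higher-Order Weak Adjacent Epiderivatives of Quartic Maps: Semialgebraic Universality from Order Seven

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which maps occur as higher-order weak adjacent epiderivatives, without lower-order approximating directions, of smooth single-valued maps. We work in finite dimensions with a semialgebraic ordering cone. We prove that every semialgebraic set-valued map, at a weakly efficient point of one of its values, has the same epiderivatives of all orders $m\ge7$ as one polynomial map of degree at most four in more variables. Neither seven nor four can be lowered. For real-valued functions with the weak domination property, and with auxiliary variables allowed, we list all epiderivatives of every order. Without auxiliary variables, we characterize the finite strings of consecutive epiderivatives of a smooth real-valued function beyond its leading order, the starting order being free. As an application, we determine, under weak domination, the finite chains of nonzero multiplier cones of the Mond-Weir type duals of orders $m\geq 7$ of smooth problems.

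**Keywords:** set-valued optimization; higher-order weak adjacent epiderivatives; semialgebraic sets; universality; higher-order Mond-Weir type dual

## 1. Introduction

Higher-order derivatives of set-valued maps are usually defined through tangent sets. The higher-order tangent sets in [1] depend on lower-order approximating directions, and so do the weak epiderivatives that Chen et al. [2] built from them. Studniarski [3] avoided such directions by scaling the argument by $t$ and the value by $t^m$. Anh [4,5] used this scaling to define epiderivatives of set-valued maps. He et al. [6] introduced the corresponding $m$th-order adjacent set and weak adjacent epiderivative, and based a Mond-Weir type dual on them. They showed that the adjacent set is invariant under the dilations $(u,y)\mapsto(\lambda u,\lambda^my)$ and need not be a cone.

These tools were designed for nonsmooth set-valued data, and one may expect them to become simple for smooth single-valued data. For real-valued functions this is so at orders one and two. The classical elimination of the nondegenerate variables (see Cushing [7]) handles a few further orders. It is therefore natural to ask: *which maps are the $m$th-order weak adjacent epiderivatives of smooth maps?* To our knowledge, this question has not been studied.

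The closest results concern first-order objects. Ferrarotti et al. [8] proved that every closed semialgebraic cone of positive codimension is the tangent cone of a real algebraic set. In [9], they approximated closed semialgebraic sets of positive codimension by algebraic sets to any order. Daniilidis et al. [10] obtained a realization theorem for subdifferentials of differentiable locally Lipschitz functions. Together with the Łojasiewicz inequality, the result of [8] realizes the indicator function of such a cone as an epiderivative of a polynomial. The order and the degree then depend on the cone, and nonzero values, vector values and prescribed orders are not covered.

In this paper, we answer the question in finite dimensions for semialgebraic ordering cones. Theorem 1 states that, if $F$ is a semialgebraic set-valued map and $y_0$ is weakly efficient in $F(x_0)$, then one quartic map with auxiliary variables has the same adjacent sets as $F$ at all orders $m\ge7$. The auxiliary variables contribute no new directions. For every such cone, the statement fails at each order $m\le6$, and it fails for cubic maps. Theorem 2 gives the exact list at every order for real-valued functions with the weak domination property, again with auxiliary variables. Theorem 3 treats real-valued functions without auxiliary variables and lets the order grow instead.

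We borrow three tools. The first is the reduction of polynomial systems to quadratic ones, as in Blum et al. [11]. The second is the representation of a compact semialgebraic set as the image of a manifold, which rests on Hironaka's theorem [12] (compare the uniformization theorem in [13]). The third, used only in Theorem 3, is the approximation theorem of [9].

The paper is organized as follows. Section 2 contains the definitions, some properties of the adjacent sets, and a quadratic model for compact semialgebraic sets. Section 3 treats prescribed orders, and Section 4 treats a prescribed number of variables. Section 5 applies the results to higher-order Mond-Weir type duality.

## 2. Preliminaries

Let $Y=\mathbb R^p$ with $p\geq 1$, and let $C\subseteq Y$ be a pointed closed convex semialgebraic cone with nonempty interior. Its dual cone is $C^+$, and $C^{+i}$ is the set of functionals that are positive on $C\setminus\{0\}$. All norms are Euclidean, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and a *form* is a homogeneous polynomial. The letter $c$ denotes positive constants that may change from line to line.

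We fix $e\in\operatorname{int}C$ so long that $|y|e+y\in C$ for all $y\in Y$, and we use the scalarizing function of [14],
$$\varphi(y):=\min\{r\in\mathbb R\mid re-y\in C\}.$$
It is sublinear and semialgebraic, and $|\varphi(y)|\le|y|$. Moreover, $\varphi(y')\ge\varphi(y)+r$ whenever $y'\in y+re+C$, and $\varphi(y)<0$ if and only if $y\in-\operatorname{int}C$.

For $F:\mathbb R^n\to2^Y$, put $\operatorname{epi}F:=\{(x,y)\mid y\in F(x)+C\}$. We call $F$ semialgebraic if its graph $\operatorname{gr}F$ is, and an extended-real-valued function semialgebraic if its epigraph is. Standard facts on semialgebraic sets are taken from [15]. For $T\subseteq\mathbb R^n\times Y$, we write $T(u):=\{y\mid(u,y)\in T\}$.

**Definition 1.** *For $A\subseteq Y$, let $\operatorname{WMin}_CA:=\{y\in A\mid(A-y)\cap(-\operatorname{int}C)=\emptyset\}$. The set $A$ has the weak domination property if $A\subseteq\operatorname{WMin}_CA+(\operatorname{int}C\cup\{0\})$.*

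**Definition 2.** [4,6] *Let $(x_0,y_0)\in\operatorname{gr}F$, let $m\ge1$ be an integer, and put*
$$K_t:=\{(u,y)\mid(x_0+tu,\,y_0+t^my)\in\operatorname{epi}F\}.$$
*The $m$th-order adjacent set and Studniarski set of $\operatorname{epi}F$ at $(x_0,y_0)$ are*
$$T^m_F:=\{\xi\mid\lim_{t\to0^+}\operatorname{dist}(\xi,K_t)=0\},\qquad S^m_F:=\{\xi\mid\liminf_{t\to0^+}\operatorname{dist}(\xi,K_t)=0\}.$$
*The $m$th-order weak adjacent epiderivative is $ED_w^{\flat(m)}F(x_0,y_0)(u):=\operatorname{WMin}_CT^m_F(u)$.*

The set $T^m_F$ is denoted by $T^{\flat(m)}_{\operatorname{epi}F}(x_0,y_0)$ in [6]. Neither set changes if $\operatorname{epi}F$ is replaced by its closure. When no base point is named, it is the origin.

**Proposition 1.** *Let $(x_0,y_0)\in\operatorname{gr}F$ and $T=T^m_F$.*

*(i) $T$ is closed, $0\in T$, $T+\{0\}\times C=T$, and $(\lambda u,\lambda^my)\in T$ for all $(u,y)\in T$ and $\lambda>0$.*

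*(ii) If $T(0)\ne Y$, then $T(u)=\operatorname{WMin}_CT(u)+\mathbb R_+e$ for all $u$. Hence all the sets $T(u)$ have the weak domination property if and only if $T(0)\ne Y$.*

*(iii) If $F$ is semialgebraic, or is single-valued and of class $C^m$ near $x_0$, then $T$ is semialgebraic and $T=S^m_F$.*

*(iv) In the situation of (iii), if $y_0\in\operatorname{WMin}_CF(x_0)$ and $T(0)$ meets $-\operatorname{int}C$, then $T(u)=Y$ for some $u\ne0$.*

**Proof.** We may assume that $(x_0,y_0)=(0,0)$.

(i) Closedness holds because distance functions are 1-Lipschitz. The rest is in [6], Propositions 1 and 2.

(ii) Let $y\in T(u)$. If $y-re\in T(u)$ for all $r\geq 0$, then $T(u)=Y$. By (i), this gives $T(\lambda u)=Y$ for all $\lambda>0$, and so $T(0)=Y$. Thus, if $T(0)\ne Y$, there is a largest $r\geq 0$ with $y-re\in T(u)$, and this point is weakly efficient. The last assertion follows since $\operatorname{WMin}_CY=\emptyset$.

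(iii) For semialgebraic $F$, the function $t\mapsto\operatorname{dist}(\xi,K_t)$ is semialgebraic, so it has a limit as $t\to0^+$. Hence $T=S^m_F$, and this set is semialgebraic by the Tarski-Seidenberg theorem. A $C^m$ map differs from its Taylor polynomial of degree $m$ by $o(|x|^m)$, and such a term affects neither set.

(iv) Take $t_k\to0^+$ and $(x_k,y_k)\in\operatorname{epi}F$ with $x_k=o(t_k)$ and $y_k/t_k^m\to\bar y\in-\operatorname{int}C$. Since $0\in\operatorname{WMin}_CF(0)$, we have $x_k\ne0$ for large $k$. Along a subsequence, $x_k/|x_k|\to u$. For every $y\in Y$ and large $k$,
$$|x_k|^my-y_k=t_k^m(-\bar y+o(1))\in C.$$
So $(x_k,|x_k|^my)\in\operatorname{epi}F$, and $(u,y)\in S^m_F=T$. □

We say that *weak domination holds at order $m$* if $T^m_F(0)\ne Y$.

**Definition 3.** *Let $N\ge0$, and let $H$ be a single-valued map into $Y$, defined near $0\in\mathbb R^n\times\mathbb R^N$, with $H(0)=0$. We say that $H$ realizes a set $T\subseteq\mathbb R^n\times Y$ at order $m$ if*
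$$T^m_H=\{(u,0,y)\mid(u,y)\in T\}.$$

In this case, $ED_w^{\flat(m)}H(0,0)(u,v)$ equals $\operatorname{WMin}_CT(u)$ for $v=0$ and is empty for $v\ne0$.

We use resolution of singularities in the following form.

**Lemma 1.** [12] *For every compact irreducible real algebraic set $W$, there are a compact nonsingular real algebraic set $W'$ and a regular map $W'\to W$ whose image contains all nonsingular points of $W$.*

**Lemma 2.** *Let $A\subseteq\mathbb R^d$ be nonempty, compact and semialgebraic. There are a compact set $V\subseteq\mathbb R^k$, a linear map $\pi$ with $\pi(V)=A$, and a vector $Q$ of quadratic forms on $\mathbb R\times\mathbb R^k$ such that:*

*(i) $Q(s,s\zeta)=0$ for all $s\in\mathbb R$ and $\zeta\in V$;*

*(ii) for every $(s,w)$, there is $\zeta\in V$ such that $\Delta:=|w-s\zeta|$ satisfies $|s|\Delta+\Delta^2\le c|Q(s,w)|$.*

**Proof.** Call a polynomial system $p=0$ *clean* if its zero set is a compact manifold whose tangent space at each point is the kernel of $Dp$. Components of different dimensions are allowed.

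By the finiteness theorem ([15], Theorem 2.7.2), $A$ is a finite union of sets $\{a\mid p_1(a)\ge0,\dots,p_l(a)\ge0\}$. Each of them is a projection of the compact algebraic set $\{(a,b)\mid p_i(a)=b_i^2\text{ for all }i\}$. Apply Lemma 1 to the irreducible components of these sets, then to those of their singular sets, and so on. The dimension drops at each stage. Hence $A$ is a finite union of images of compact nonsingular algebraic sets $V_i$ under regular maps.

Passing to graphs and adding zero coordinates, we may assume that the $V_i$ lie in one space and that all the maps are one coordinate projection. Generators $p^{(i)}$ of the ideal of $V_i$ form a clean system. The system
$$\prod_i(\tau-i)=0,\qquad p^{(i)}(\zeta)\prod_{j\ne i}(\tau-j)=0\quad\text{for all }i$$
is then clean. Its zero set $\bigcup_iV_i\times\{i\}$ projects onto $A$.

Next, add a variable $\zeta'$ and the equation $\zeta'=\zeta_a\zeta_b$, and substitute $\zeta'$ for $\zeta_a\zeta_b$ in the other equations. Those equations change by multiples of the new one, so the system stays clean. After finitely many such steps, all degrees are at most two. Finally, add a variable $\zeta_0$ and the equation $\zeta_0^2+|\zeta|^2=r^2$, with $r$ so large that $\zeta_0\ne0$ on the zero set. We obtain a clean system $p=0$ of degree two, whose zero set $V$ projects onto $A$.

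Let $\zeta\in V$ be nearest to a point $\xi$, and put $\delta=|\xi-\zeta|$. Then $\xi-\zeta$ is orthogonal to $\ker Dp(\zeta)$. By compactness and Taylor's formula, $\delta\le c|p(\xi)|$ for $\xi$ near $V$. For large $\xi$, the last equation gives $|p(\xi)|\ge|\xi|^2/2$. On the remaining compact set, $|p|$ has a positive minimum. Therefore $\delta+\delta^2\le c|p(\xi)|$ for all $\xi$.

Put $Q(s,w):=s^2p(w/s)$, extended polynomially to $s=0$. Then (i) is clear, and (ii) follows for $s\ne0$ by taking $\xi=w/s$. For $s=0$, it holds because $|w|^2$ is a component of $Q(0,w)$. □

## 3. Higher-Order Weak Adjacent Epiderivatives of Smooth Maps

In this section, the order is prescribed and auxiliary variables are allowed. We begin with the main result.

**Theorem 1.** *(Universality) Let $F:\mathbb R^n\to2^Y$ and $(x_0,y_0)\in\operatorname{gr}F$. Assume that:*

*(i) $F$ is semialgebraic;*

*(ii) $y_0\in\operatorname{WMin}_CF(x_0)$.*

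*Then there is one polynomial map $H:\mathbb R^n\times\mathbb R^N\to Y$ of degree at most four that realizes $T^m_F$ at order $m$ for every $m\ge7$. In particular, for all $m\ge7$,*
$$ED_w^{\flat(m)}H(0,0)(u,v)=\begin{cases}ED_w^{\flat(m)}F(x_0,y_0)(u),&v=0,\\ \emptyset,&v\ne0.\end{cases}$$

**Proof.** Assume that $(x_0,y_0)=(0,0)$, and put $K:=\operatorname{cl}\operatorname{epi}F$. On any Euclidean space, write $J(a):=|a|^2a$. This map is a semialgebraic homeomorphism, and
$$\tfrac14|h|^3\le|J(a+h)-J(a)|\le c\,(|a|^2|h|+|h|^3).\tag{1}$$

**Step 1.** We construct $H$. The set
$$K_0:=\{(x,y)\in K\mid|x|\le1,\ |y|\le1,\ \varphi(y)\ge-|x|^{69/10}\}$$
is compact and semialgebraic, and it contains the origin. On $K_0$, define $\sigma,\gamma,\eta$ by
$$\sigma:=|x|^{13/12}+|y|^{2/13},\qquad\sigma^2\gamma=J(x),\qquad\sigma^4J(\eta)=y+\sigma^{1/4}|y|e,\tag{2}$$
with $\gamma=0$ and $\eta=0$ at the origin. Then $\sigma\le2$ and
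$$|y|\le\sigma^{13/2},\qquad|\gamma|\le\sigma^{10/13},\qquad\sigma^4|\eta|^3\le c|y|,\qquad|\eta|^3\le c\sigma^{5/2}.\tag{3}$$
So $(\sigma,\gamma,\eta)$ is a continuous semialgebraic map on $K_0$. Apply Lemma 2 to its image, and write $\pi=(\pi_1,\pi_2,\pi_3)$ accordingly.

The auxiliary variables are $v=(s,w,b)\in\mathbb R\times\mathbb R^k\times\mathbb R$. Put
$$P:=|Q(s,w)|^2+(s^2-\pi_1w)^2+(b-|x|^2)^2+|bx-s\,\pi_2w|^2,$$
$$R:=s\,J(\pi_3w),\qquad H:=LPe+R.$$
The constant $L$ will be chosen in Step 3. The map $H$ is polynomial of degree at most four, and $H(0)=0$.

**Step 2.** We prove that $(u,0,y)\in T^m_H$ whenever $m\ge7$ and $(u,y)\in T^m_F$.

First suppose that $u\ne0$ or $\varphi(y)>0$. Choose $(x_t,y_t)\in K$ with $x_t=tu+o(t)$ and $y_t=t^my+o(t^m)$. Since $m>69/10$, in both cases $(x_t,y_t)\in K_0$ for small $t$. Let $(\sigma_t,\gamma_t,\eta_t)$ be given by (2), choose $\zeta_t\in V$ that $\pi$ maps to this triple, and put
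$$v_t:=(\sigma_t,\sigma_t\zeta_t,|x_t|^2).$$
Since $\sigma_t=O(t^{13/12}+t^{14/13})$, we have $v_t=o(t)$. Moreover, $P(x_t,v_t)=0$, and
$$H(x_t,v_t)=y_t+\sigma_t^{1/4}|y_t|e=t^my+o(t^m).$$
Thus $(u,0,y)\in T^m_H$.

The other points of $T^m_F$ are limits of the points just treated. If $u=0$ and $\varphi(y)=0$, use $(0,y+\lambda e)$ with $\lambda\to0^+$. If $u=0$ and $\varphi(y)<0$, Proposition 1(iv) gives $u_0\ne0$ with $T^m_F(u_0)=Y$, and we use $(\lambda u_0,y)$. Since $T^m_H$ is closed, Step 2 is complete.

**Step 3.** We prove that $L$ can be chosen with the following property. For every $(x,v)$ near $0$, there is $(x',y')\in K_0$ such that, with $\sigma':=\sigma(x',y')$ and $P=P(x,v)$,
$$H(x,v)\in y'+\left(P+\tfrac12(\sigma')^{1/4}|y'|\right)e+C,\tag{4}$$
$$|x-x'|\le cP^{2/13},\qquad\sigma'\le2|s|,\qquad|v|\le c\,(\sigma'+P^{2/13}+|x|^2).\tag{5}$$

Let $|(x,v)|\le1$, so that $P$ is bounded. None of the constants below depends on $L$. Choose $\zeta$ and $\Delta$ by Lemma 2(ii), so that $|s|\Delta+\Delta^2\le c\sqrt P$. Choose $(\bar x,\bar y)\in K_0$ whose triple $(\sigma,\gamma,\eta)$ equals $\pi\zeta$.

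The second square in $P$ gives $|s^2-s\sigma|\le\sqrt P+c\Delta$. Multiplying by $|s|$, we get
$$s^2|s-\sigma|\le c\sqrt P.\tag{6}$$
The last two squares give
$$|J(x)-s^2\gamma|\le|x|\,\big||x|^2-b\big|+|bx-s\pi_2w|+c|s|\Delta\le c\sqrt P.\tag{7}$$
By (1) with $a=s\eta$,
$$|R-s^4J(\eta)|\le c\,(s^2|\eta|^2\,|s|\Delta+|s|\Delta^3)\le c\,(P+s^4|\eta|^4).\tag{8}$$
We also have
$$|v|\le c|s|+\Delta+|x|^2+\sqrt P\le c\,(|s|+P^{1/4}+|x|^2).\tag{9}$$

*Case 1:* $|s-\sigma|\ge\sigma/2$. We take $(x',y')=(0,0)$. Here $\sigma\le2|s-\sigma|$ and $|s|\le3|s-\sigma|$, so (6) gives
$$s^2\sigma+|s|^3\le c\sqrt P.$$
By (3), $s^4(|\eta|^3+|\eta|^4)\le cs^4\sigma^2\le cP$. Hence $|R|\le cP$ by (8). Again by (3),
$$s^2|\gamma|\le(s^2\sigma)^{10/13}(|s|^3)^{2/13}\le cP^{6/13}.$$
So (7) yields $|x|\le cP^{2/13}$. Together with $|s|\le cP^{1/6}$ and (9), this proves (5).

*Case 2:* $|s-\sigma|<\sigma/2$. We take $(x',y')=(\bar x,\bar y)$, so that $\sigma'=\sigma$ and $\sigma/2<s<3\sigma/2$. By (3) and (6),
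$$|s^4-\sigma^4|\,|\eta|^3\le c\,\frac{\sqrt P\,|y'|}{\sigma^3}\le c\left(P+\frac{|y'|^2}{\sigma^6}\right)\le c\,(P+\sigma^{1/2}|y'|).$$
By (3), we also have $s^4|\eta|^4\le c\sigma^{5/6}|y'|$. Hence (2) and (8) give a constant $c_1$ with
$$\big|R-y'-(\sigma')^{1/4}|y'|e\big|\le c_1\big(P+(\sigma')^{1/2}|y'|\big).\tag{10}$$
Furthermore,
$$|s^2-\sigma^2|\,|\gamma|\le c|s-\sigma|\sigma^{23/13}\le c\,(s^2|s-\sigma|)^{12/13}\le cP^{6/13}.$$
With (2) and (7), this gives $|J(x)-J(x')|\le cP^{6/13}$. Now (5) follows from (1) and (9).

After enlarging $c_1$, the estimate (10) holds in Case 1 as well. Put $L:=c_1+1$. If $c_1(2|s|)^{1/4}\le1/2$, then (4) follows from (10) and the choice of $e$.

**Step 4.** We prove that, for $m\ge7$, every $(u,\bar v,y)\in T^m_H$ satisfies $\bar v=0$ and $(u,y)\in T^m_F$.

Choose $(x_t,v_t)=t(u,\bar v)+o(t)$ and $y_t\in H(x_t,v_t)+C$ with $y_t=t^my+o(t^m)$. Let $x'_t,y'_t,\sigma'_t,P_t$ be given by Step 3. Applying $\varphi$ to (4), we get
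$$P_t+\tfrac12(\sigma'_t)^{1/4}|y'_t|\le-\varphi(y'_t)+ct^7.\tag{11}$$
By (5), $\sigma'_t=O(t)$, and so $|y'_t|=O(t^{13/2})$ by (3). Thus (11) gives $P_t=O(t^{13/2})$, and (5) gives $x'_t=O(t)$.

Since $(x'_t,y'_t)\in K_0$, we now have $-\varphi(y'_t)\le ct^{69/10}$. Use (11) once more, together with $(\sigma'_t)^{1/4}\ge|y'_t|^{1/26}$. We obtain
$$P_t+|y'_t|^{27/26}=O(t^{69/10}).$$
Because $69/10>27/4$, both $P_t$ and $|y'_t|$ are $o(t^{13/2})$. Hence $\sigma'_t=o(t)$ by (2). By (5), $v_t=o(t)$ and $x'_t=tu+o(t)$. In particular, $\bar v=0$.

Finally, $y_t\in y'_t+C$ by (4). So $(x'_t,y_t)\in K$, and $(u,y)\in T^m_F$. □

Theorem 1 yields a complete description at each single order $m\geq 7$.

**Corollary 1.** *Let $m\ge7$ and $T\subseteq\mathbb R^n\times Y$. The following statements are equivalent:*

*(i) $T$ is realized at order $m$ by a map of class $C^m$;*

*(ii) $T$ is realized at order $m$ by a polynomial map of degree at most four;*

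*(iii) $T$ is semialgebraic and has the properties in Proposition 1(i), and either $T(0)\ne Y$ or $T(u)=Y$ for some $u\ne0$.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Proposition 1.

Assume (iii). Put $F(u):=T(u)$ for $u\ne0$ and $F(0):=T(0)\setminus(-\operatorname{int}C)$. Then $F$ is semialgebraic and $0\in\operatorname{WMin}_CF(0)$. If the cone $T(0)=T(0)+C$ meets $-\operatorname{int}C$, then it equals $Y$. In that case, take $u\ne0$ with $T(u)=Y$. Every point $(0,y)$ is then a limit of points $(\lambda u,y)\in\operatorname{epi}F$. Hence $\operatorname{cl}\operatorname{epi}F=T$ in all cases. Since $T$ is closed and invariant under the dilations, $T^m_F=T$. Theorem 1 gives (ii). □

We now turn to the lower orders. Let $Y=\mathbb R$ and $C=\mathbb R_+$. For a function $f$ of class $C^m$ with $f(0)=0$, put
$$d^mf(u):=\liminf_{t\to0^+,\ u'\to u}t^{-m}f(tu').$$
By Proposition 1(iii), $T^m_f$ is the epigraph of $d^mf$. So the epiderivative at $u$ is $\{d^mf(u)\}$ if this value is finite, and is empty otherwise. Weak domination means that $d^mf$ never takes the value $-\infty$. By compactness of the sphere, this is equivalent to
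$$f(x)\ge-c|x|^m\quad\text{for all }x\text{ near }0.\tag{12}$$

We call $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *$m$-admissible* if it is lower semicontinuous, semialgebraic and positively homogeneous of degree $m$, with $h(0)=0$. We write $\operatorname{dom}h:=\{h<+\infty\}$.

**Theorem 2.** *Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The epigraph of $h$ is realized at order $m$ by a function of class $C^m$ if and only if the following holds:*

*(i) for $m=1,2$: $h$ is a form of degree $m$;*

*(ii) for $m=3,4$: $\operatorname{dom}h$ is a linear subspace, on which $h$ equals a form of degree $m$;*

*(iii) for $m=5$: $\operatorname{dom}h$ is the zero set of a nonnegative quartic form, and $h$ equals a quintic form on it;*

*(iv) for $m=6$: $h$ is $6$-admissible, $\operatorname{dom}h$ is the zero set of a nonnegative quartic form, and $h$ is bounded on $\mathbb S\cap\operatorname{dom}h$;*

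*(v) for $m\ge7$: $h$ is $m$-admissible.*

*The zero form is allowed throughout.*

**Proof.** Part (v) is contained in Corollary 1.

**Step 1.** We prove necessity for $m\le6$. Each of the listed properties survives restriction to a linear subspace. It therefore suffices to prove them for $d^mf$, where $f$ satisfies (12). We may assume that $f$ is a polynomial, with homogeneous parts $f_j$. The case $m=1$ is clear. For $m\ge2$, (12) gives $f_1=0$, and so $d^2f=f_2$.

Let $m\ge3$. Then $f_2\ge0$. Write $x=(a,b)$, where $b$ is the component in the kernel of $f_2$ and $a$ is the orthogonal component. The equation $\partial_af=0$ has a local analytic solution $a=\alpha(b)=O(|b|^2)$. Put $g(b):=f(\alpha(b),b)$. Near $0$, the function $f$ is convex in $a$, so $f(a,b)\ge g(b)$. It follows that
$$d^mf(0,b)=d^mg(b),\qquad d^mf(a,b)=+\infty\quad\text{for }a\ne0.$$
The function $g=g_3+g_4+\cdots$ also satisfies (12).

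For $m=3$, we get $d^3g=g_3$. For $m\ge4$, the odd form $g_3$ is nonnegative and hence zero, so $d^4g=g_4$. For $m\ge5$, we have $g_4\ge0$, and $d^mg=+\infty$ outside $\Omega:=\{g_4=0\}$. Since
$$t^{-5}g(tb)=t^{-1}g_4(b)+g_5(b)+O(t),$$
we have $d^5g=g_5$ on $\Omega$.

For $m=6$, (12) gives $g_5\ge0$ on $\Omega=-\Omega$. So $g_5=0$ and $d^6g\le g_6$ on $\Omega$. A lower bound comes from (12), and admissibility comes from Proposition 1. Finally, $\{0\}\times\Omega$ is the zero set of $|a|^4+g_4(b)$.

**Step 2.** We prove sufficiency for $m\le5$. Let $p$ be the given form of degree $m$. In (i), take $f=p$. In (ii), take $f=\operatorname{dist}(\cdot,\operatorname{dom}h)^2+p$. In (iii), take $f=q+p$, where $q$ is the given quartic form. In each case, $d^mf=h$.

**Step 3.** We prove sufficiency for $m=6$. Let $\Omega:=\operatorname{dom}h=\{q=0\}$, where $q$ is a nonnegative quartic form. If $\Omega=\{0\}$, take $f=q$. Otherwise, after multiplying $h$ by a positive constant, we may assume that $M-1\le h\le M$ on $\Omega\cap\mathbb S$ for some $M$.

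Let $A$ be the set of pairs $(\theta,\rho)\in\mathbb R^n\times\mathbb R^{n+2}$ with
$$\theta\in\Omega\cap\mathbb S,\qquad\rho=\big(1,\beta\theta,\sqrt{1-\beta^2}\big),\qquad\beta\ge0,\quad\beta^2\le M-h(\theta).$$
This set is semialgebraic, and it is compact because $h$ is lower semicontinuous. Apply Lemma 2 to it, and write $\pi=(\pi_1,\pi_2)$. With $b=(b_0,b',b'')\in\mathbb R\times\mathbb R^n\times\mathbb R$, define
$$P(x,s,w,b):=|Q(s,w)|^2+|x\otimes b-\pi_1w\otimes\pi_2w|^2,$$
$$R(x,b):=\tfrac14|b|^4-2b_0\langle b',x\rangle|x|^2+M|x|^6,\qquad f:=q+P+R.$$
Then
$$t^{-6}f(tu,\,t^{5/4}s,\,t^{5/4}w,\,t^{3/2}b)=t^{-2}q(u)+t^{-1}P(u,s,w,b)+R(u,b).\tag{13}$$

Consider a sequence along which $t\to0^+$, $u$ converges, and (13) is bounded above. Since $q,P\ge0$ and $R$ is coercive in $b$, the variable $b$ stays bounded, while $q\to0$ and $P\to0$. By Lemma 2(ii), the homogeneous quadratic map $(s,w)\mapsto(Q(s,w),\pi_1w\otimes\pi_2w)$ vanishes only at the origin. So $(s,w)$ stays bounded too, and the auxiliary arguments in (13) are $o(t)$.

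Passing to subsequences, we conclude that $d^6f(u,v)=+\infty$ unless $v=0$ and $u\in\Omega$, and that
$$d^6f(u,0)=\min\{R(u,b)\mid P(u,s,w,b)=0\}\quad\text{for }u\in\Omega.$$
Here the inequality "$\le$" follows by keeping $(u,s,w,b)$ fixed in (13).

For $u=0$, this minimum is $0$. Let $u\in\Omega\setminus\{0\}$ and $P=0$. Then $u\otimes b=s^2\theta\otimes\rho$ for some $(\theta,\rho)\in A$. Hence $b_0u=s^2\theta$ and $b=b_0\rho$, and
$$R=b_0^4-2b_0^2\beta\langle\theta,u\rangle|u|^2+M|u|^6.$$
If $b_0\le0$, then $b_0=0$ or $\theta=-u/|u|$, so $R\ge M|u|^6\ge h(u)$. If $b_0>0$, then $\theta=u/|u|$ and
$$R=(b_0^2-\beta|u|^3)^2+(M-\beta^2)|u|^6\ge h(u).$$
Equality is attained for $\theta=u/|u|$, $\beta^2=M-h(\theta)$, $b_0=(\beta|u|^3)^{1/2}$, $b=b_0\rho$, $s=(b_0|u|)^{1/2}$ and $w=s\zeta$, where $\zeta\in V$ and $\pi\zeta=(\theta,\rho)$. Thus $d^6f(u,0)=h(u)$. □

The next example illustrates the changes at orders six and seven.

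**Example 1.** *For $f(x,w)=w^4-2w^2x^3$, one has $d^6f(u,0)=-\max\{u,0\}^6$, which is not a form. For the quartic*
$$f(x,w,b)=(b-x^2)^2+(w^2-bx)^2$$
*and every $m\ge7$, the function $d^mf$ is zero on the half-line $\mathbb R_+\times\{(0,0)\}$ and is $+\infty$ elsewhere.*

The half-line shows that both numbers in Theorem 1 are optimal for every cone $C$.

**Proposition 2.** *Let $F(x)=C$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$, so that $T^m_F=\mathbb R_+\times C$ for all $m$. This set is not realized by a $C^m$ map at any order $m\le6$. It is not realized by a polynomial map of degree at most three at any order.*

**Proof.** Suppose that a $C^m$ map $H$ realizes it at order $m$. Take $\nu\in C^{+i}$ and put $f:=\nu\circ H$. We claim that $d^mf$ is zero on $\mathbb R_+\times\{0\}$ and is $+\infty$ elsewhere. Clearly $d^mf\le0$ on this half-line.

Let $t_k\to0^+$, $\xi_k/t_k\to\xi$ and $f(\xi_k)/t_k^m\to\alpha<+\infty$. Put $r_k:=|H(\xi_k)|^{1/m}$. Suppose that $r_k/t_k\to\infty$ along a subsequence. Then a cluster point $y$ of $H(\xi_k)/r_k^m$ along it is a unit vector in $S^m_H(0)=C$ with $\nu(y)\le0$, which is impossible. Hence $H(\xi_k)/t_k^m$ has a cluster point $y\in S^m_H(\xi)=T^m_H(\xi)$. Thus $\xi\in\mathbb R_+\times\{0\}$ and $\alpha=\nu(y)\ge0$, which proves the claim.

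For $m\le6$, the claim contradicts Theorem 2, because all the domains listed there for these orders are symmetric.

Now let $m\ge7$ and $\deg f\le3$. In the coordinates of Step 1 of Theorem 2,
$$f=f_2(a)+g_3(b)+\langle a,B(b)\rangle+O(|a|^2|x|),$$
where $B$ is a homogeneous quadratic map. By (12), $g_3=0$. Moreover,
$$f(-\varepsilon t^2B(b),tb)=t^4\big(\varepsilon^2f_2(B(b))-\varepsilon|B(b)|^2\big)+O(t^5).$$
Taking $\varepsilon>0$ small, we see from (12) that $B=0$. So $f$ is nonnegative near $0$ and vanishes on $\{a=0\}$. Hence $\operatorname{dom}d^mf$ is the subspace $\{a=0\}$, again a contradiction. □

**Remark 1.** *Proposition 2 also holds for the epiderivatives themselves, since an epiderivative that is nonempty at $0$ determines the adjacent set by Proposition 1(ii).*

The following example shows that neither assumption of Theorem 1 can be dropped.

**Example 2.** *Let $E\subseteq\mathbb R^2$ be a closed cone that is not semialgebraic, and let $F=C$ on $E$ and $F=\emptyset$ elsewhere. Then $T^m_F=E\times C$, and no $C^m$ map realizes this set, by Proposition 1(iii). Next, let $F(0)=Y$ and $F=\emptyset$ elsewhere. Then $T^m_F=\{0\}\times Y$, and no $C^m$ map realizes this set, by Proposition 1(iv).*

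## 4. Higher-Order Weak Adjacent Epiderivatives in a Fixed Dimension

In this section, we consider real-valued functions without auxiliary variables, and we do not assume weak domination. Since the order is now free, we compare epiderivatives through their restrictions to $\mathbb S$. If the Taylor polynomial of $f$ of degree $m$ vanishes, then $d^{m+1}f$ is a form. It remains to describe the orders beyond the leading one.

**Lemma 3.** [9] *Let $A\subseteq\mathbb R^n$ be a closed semialgebraic set with $\dim A<n$ that has $0$ as a non-isolated point, and let $k\ge1$. There is a polynomial $P$ such that the Hausdorff distance between $A\cap t\mathbb S$ and $P^{-1}(0)\cap t\mathbb S$ is $o(t^k)$ as $t\to0^+$.*

**Theorem 3.** *For $\psi_1,\dots,\psi_r:\mathbb S\to[-\infty,+\infty]$, the following statements are equivalent.*

*(i) For some $m\ge1$, there is a function $f$ of class $C^{m+r}$ near $0\in\mathbb R^n$, with $f(0)=0$ and with a nonzero Taylor polynomial of degree $m$, such that $d^{m+j}f=\psi_j$ on $\mathbb S$ for $j=1,\dots,r$.*

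*(ii) Each $\psi_j$ is lower semicontinuous and semialgebraic, and there is a nonzero form $g$ of positive degree such that, with $\psi_0:=g|_{\mathbb S}$ and for $0\le j<r$,*
$$\psi_{j+1}=+\infty\ \text{ on }\{\psi_j>0\},\qquad\psi_{j+1}=-\infty\ \text{ on }\{\psi_j<0\}.\tag{14}$$

*(iii) For every sufficiently large $m$, there is a polynomial $f$ as in (i).*

**Proof.** Clearly (iii) implies (i). If (i) holds, let $g$ be the lowest nonzero Taylor form of $f$. Then (14) follows from the definition of $d^mf$, and the rest of (ii) follows from Proposition 1.

Assume (ii). Put $d:=\deg g$ and
$$\Sigma:=\{\theta\in\mathbb S\mid g(\theta)=0\},\qquad\Sigma_-:=\operatorname{cl}\{\theta\in\mathbb S\mid g(\theta)<0\},$$
$$g_1:=g+|x|^{2d},\qquad q:=g^2-|x|^{2d+2}.$$
By (14) and lower semicontinuity, all $\psi_j$ with $j\ge1$ equal $-\infty$ on $\Sigma_-$. If $\theta\notin\Sigma_-$, then $g_1(x)\ge|x|^{2d}$ whenever $x/|x|$ is near $\theta$. So, if $\psi_1=+\infty$ on all of $\Sigma$, then $f=g_1$ works for every $m\ge2d$. From now on, assume that $\psi_1<+\infty$ at some point of $\Sigma$. In particular, $n\ge2$.

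**Step 1.** We encode the functions $\psi_j$ in the values of $q$ on a thin set. Choose $k\in\{2,3\}$ with the parity of $m$, and put $\kappa:=2d+k$. For small $t>0$, for $1\le j\le r$, and for $\theta\in\Sigma$ with $\psi_j(\theta)\le t^{-1/2}$, put
$$\psi_j^t(\theta):=\max\{\psi_j(\theta),-t^{-1/2}\}+t^{1/2}.$$
Among the points $\sigma\in\mathbb S$ with
$$g(\sigma)^2=t^2+t^{k+j}\psi_j^t(\theta),$$
let $\sigma_j(t,\theta)$ be the lexicographically least of those nearest to $\theta$.

The right-hand side lies in $[0,2t^2]$. For each $\varepsilon>0$, the maxima of $g^2$ over the spherical caps of radius $\varepsilon$ have a positive lower bound. By the intermediate value theorem, $\sigma_j(t,\theta)$ therefore exists for small $t$, and $\sigma_j(t,\theta)-\theta\to0$ uniformly as $t\to0^+$. By construction,
$$q(t\sigma_j(t,\theta))=t^{\kappa+j}\psi_j^t(\theta).\tag{15}$$

The set $A$ of all points $t\sigma_j(t,\theta)$ is semialgebraic. It has dimension at most $1+\dim\Sigma<n$, and it accumulates at $0$. Apply Lemma 3 to $\operatorname{cl}A$ with the exponent $\kappa+r$, and put $W:=P^{-1}(0)$. The limiting directions of $W$ at $0$ lie in $\Sigma$, so $P\ne0$. By the Łojasiewicz inequality, there is $\ell\geq 1$ with $\operatorname{dist}(x,W)^\ell\le c|P(x)|$ near $0$.

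So far, only the parity of $m$ has been used. Let $m$ be so large that
$$m-\kappa>\deg(g_1P^2),\qquad m-\kappa-2d>2\ell(\kappa+r),$$
and define the polynomial
$$f:=g_1P^2+|x|^{m-\kappa}q.$$
Its lowest form is $gP_*^2$, where $P_*$ is the lowest form of $P$, and this form has degree less than $m$. Hence $d^{m+j}f=-\infty$ on a dense subset of $\Sigma_-$, and so on all of $\Sigma_-$. It remains to consider $\theta\in\mathbb S\setminus\Sigma_-$.

**Step 2.** We prove that $d^{m+j}f(\theta)\le\psi_j(\theta)$. We may assume that $\psi_j(\theta)<+\infty$, and then $\theta\in\Sigma$. Choose $x_t\in W\cap t\mathbb S$ within distance $o(t^{\kappa+r})$ of $t\sigma_j(t,\theta)$. Then $x_t/t\to\theta$. Since $q$ is Lipschitz near $0$, (15) gives
$$t^{-m-j}f(x_t)=t^{-\kappa-j}q(x_t)=\psi_j^t(\theta)+o(1)\to\psi_j(\theta).$$

**Step 3.** We prove the reverse inequality. Let $t_l:=|x_l|\to0^+$, $x_l/t_l\to\theta$ and $t_l^{-m-j}f(x_l)\to\alpha<+\infty$. Since $g_1(x_l)\ge t_l^{2d}$ for large $l$, we get $P(x_l)^2=O(t_l^{m-\kappa-2d})$. Hence $\operatorname{dist}(x_l,W)=o(t_l^{\kappa+r})$.

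It follows that $x_l$ lies within distance $o(t_l^{\kappa+r})$ of a point $\tau_l\sigma_i(\tau_l,\theta_l)\in A$. Here $\tau_l/t_l\to1$ and $\theta_l\to\theta$, and we may assume that $i$ is fixed. Dropping the nonnegative term $g_1P^2$ and using (15), we obtain
$$\alpha\ge\limsup_{l\to\infty}\tau_l^{\,i-j}\psi_i^{\tau_l}(\theta_l).\tag{16}$$

*Case 1:* $i=j$. Then $\alpha\ge\psi_j(\theta)$ by lower semicontinuity.

*Case 2:* $i>j$. The right-hand side of (16) is zero. Since $\psi_i(\theta_l)<+\infty$, (14) gives $\psi_j(\theta_l)\le0$. Hence $\psi_j(\theta)\le0\le\alpha$.

*Case 3:* $i<j$. Whenever $\psi_i(\theta_l)\ge0$, the corresponding term in (16) is at least $\tau_l^{-1/2}$. Since $\alpha<+\infty$, we must have $\psi_i(\theta_l)<0$ for large $l$. By (14), $\psi_j(\theta_l)=-\infty$, and so $\psi_j(\theta)=-\infty$.

In all cases, $\alpha\ge\psi_j(\theta)$. □

**Remark 2.** *Let $\psi$ be any lower semicontinuous semialgebraic function on $\mathbb S$ that equals $+\infty$ outside a nowhere dense set. Some nonzero form of positive degree vanishes on $\{\psi<+\infty\}$, and its square can serve as $g$. Hence, for all large $m$, the function $\psi$ is the restriction of $d^mf$ for a polynomial $f$ in the same $n$ variables.*

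## 5. Higher-Order Mond-Weir Type Duality

In this section, we describe how the multipliers of the dual problem in [6] can depend on the order. Let $Z$ be a Euclidean space, ordered by a cone $D$ with the same properties as $C$. Consider the problem
$$\text{(SOP)}\qquad\operatorname{Min}_C\ F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$

At a point $(x_0,y_0,z_0)\in\operatorname{gr}(F,G)$, the *multiplier cone of order $m$* is the set of all $(\nu,\omega)\in C^+\times D^+$ such that
$$\nu(y)+\omega(z)\ge0\quad\text{for all }u\text{ and all }(y,z)\in ED_w^{\flat(m)}(F,G)(x_0,y_0,z_0)(u).$$
The point $(x_0,y_0,z_0,\nu,\omega)$ is feasible for the dual of order $m$ in [6] exactly when $(\nu,\omega)$ lies in this cone, $\nu\in C^{+i}$ and $\omega(z_0)\ge0$.

**Theorem 4.** *Let $M\ge7$, and let $\Lambda_7,\dots,\Lambda_M$ be nonempty subsets of $C^+\times D^+$ with $\Lambda_M\ne\{0\}$. The following statements are equivalent.*

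*(i) These sets are the multiplier cones of orders $7,\dots,M$ of a problem with single-valued $C^M$ data on some Euclidean space, at a point where weak domination holds for $(F,G)$ at order $M$.*

*(ii) These sets are closed convex semialgebraic cones, and $\Lambda_7\supseteq\cdots\supseteq\Lambda_M$.*

*(iii) Statement (i) holds at the origin for polynomial maps $F$ and $G$ of degree at most four with $F(0)=0$ and $G(0)=0$.*

**Proof.** Clearly (iii) implies (i).

Assume (i), write $T^m:=T^m_{(F,G)}$, and let $I_m$ be the projection of $T^m$ onto $Y\times Z$. Replacing $t$ by $t^{m/(m+1)}$ in Definition 2, we see that
$$I_m\subseteq T^{m+1}(0)\subseteq I_{m+1}.$$
Hence weak domination holds at every order $m\le M$. By Proposition 1(ii) and the inclusion $C\times D\subseteq I_m$, the multiplier cone of order $m$ is the dual cone of $I_m$. The sets $I_m$ are semialgebraic and increase with $m$, so (ii) follows.

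Assume (ii), and let $L_m\subseteq Y\times Z$ be the dual cone of $\Lambda_m$. Then
$$C\times D\subseteq L_7\subseteq\cdots\subseteq L_M\ne Y\times Z.$$
Define a semialgebraic map $\Phi:\mathbb R\to2^{Y\times Z}$ by
$$\Phi(x):=\bigcup_{j=7}^M\{\xi\in L_j\mid|\xi|\le|x|^j\}.$$
Let $7\le m\le M$ and $|x|\le1$. Every point of $\Phi(x)+C\times D$ lies within distance $|x|^{m+1}$ of $L_m$. Therefore
$$\{(u,\xi)\mid\xi\in L_m,\ |\xi|\le|u|^m\}\subseteq T^m_\Phi\subseteq\mathbb R\times L_m.$$
So the projection of $T^m_\Phi$ onto $Y\times Z$ is $L_m$, and weak domination holds at order $m$.

Since $\Phi(0)=\{0\}$, Theorem 1 applies with the cone $C\times D$. It gives a polynomial map $(F,G)$ of degree at most four that realizes $T^m_\Phi$ at every order $m\geq 7$. For $7\le m\le M$, its multiplier cone of order $m$ is the dual cone of $L_m$, which is $\Lambda_m$. This proves (iii). □
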